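\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{The Price of Risk in Reinforcement Learning\\ with Low Witness Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Zhang, Wang and Huang proved $\tO(L_\infty(\rho)\sqrt K)$ regret for static Lipschitz risk measures $\rho$ under low Q-type witness rank, and proposed V-type witness rank as an extension. We determine how far both can be taken. Under a strong form of the V-type condition, an optimized certainty equivalent admits $\tO(\sqrt K)$ regret if and only if it is the mean or an entropic risk. The optimal exponent of $K$ is $3/5$ for all other smooth utilities, including mean--variance, and $2/3$ for CVaR. Every exponent in between occurs. The hard instances have V-type witness rank one and logarithmically many actions. Under the Q-type condition, we show that the factor $L_\infty(\rho)$ is optimal for every monotone Lipschitz risk measure, with matching dependence on the horizon, the rank and the size of the model class. In particular, CVaR at level $\tau$ costs $\tau^{-1}$, against $\tau^{-1/2}$ in tabular MDPs.
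\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RSRL) replaces the expected return by a functional $\rho$ of the return distribution, such as conditional value-at-risk (CVaR) or the entropic risk measure (ERM). In tabular Markov decision processes (MDPs), the regret over $K$ episodes remains of order $\sqrt K$ \cite{fei,bastani}. For CVaR at level $\tau$, the minimax regret is multiplied by $\tau^{-1/2}$ \cite{wks,ychen}.

For large state spaces, Chen, Zhang, Wang and Huang \cite{source} treat all static Lipschitz risk measures (LRM) at once. Given a model class of low Q-type witness rank, their maximum likelihood algorithm has regret $\tO(L_\infty(\rho)\sqrt K)$, where $L_\infty(\rho)$ is the Lipschitz constant. Their result raises two questions.

The first concerns V-type witness rank, the form in which the notion was introduced \cite{sun}. The authors of \cite{source} state that their analysis extends to it. The case they work out, low-rank MDPs, explores with uniformly random actions and leaves those episodes out of the regret. For the expected return and the analogous V-type Bellman rank, Dong et al.\ \cite{dong} showed how to explore with near-optimal actions, which gives $\sqrt K$ regret with every episode counted. Is that possible for a risk measure? The second question concerns the constant. For CVaR, $L_\infty(\rho)$ is of order $\tau^{-1}$, the square of the tabular factor. Can a better algorithm reduce it?

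In this paper we answer both questions negatively and identify the correct rates. For the first we consider optimized certainty equivalents (OCE), the family $\rho_u(Z)=\max_b\{b+\E u(Z-b)\}$, which contains the mean, ERM, mean--variance and CVaR.

\textbf{Challenges} (i) An OCE is a maximum over a threshold $b$, so one would like to embed a continuum-armed bandit. The usual hard bandits, however, have rank as large as their number of arms. Low rank forces the same states to carry information about many models. (ii) The actions in the V-type condition are the greedy ones, which we are not free to choose. There must also be few actions, or a $\sqrt{AK}$ bound would explain the regret. (iii) Under the Q-type condition, near-optimal play is itself informative, and the lower bound has to work for a risk measure with no known form.

\textbf{Technical Contribution} (i) We build an MDP in which an action that is greedy for a threshold $\ell$ grid points away informs the learner about roughly $\ell$ models, at $\ell$ times the basic cost. The information is therefore never a bargain, yet a multiscale Euclidean embedding shows that its matrix is of low rank up to a constant factor. (ii) We show that the reward laws needed for this MDP exist unless $\rho_u$ is the mean or $u$ solves $u'=1-\gamma u$. (iii) For the Q-type condition, we add a side observation that is as large as the reward signal in total variation, but has only quadratically small divergence.

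Table~\ref{tb} lists the resulting rates. Our contributions are as follows.

\textbf{(i)} Every OCE other than the mean and ERM has regret $\Omega(K^{3/5})$ on instances of V-type witness rank one, and CVaR has regret $\Omega(K^{2/3})$ (Theorem~\ref{thm:vlower}). No smoothness of $u$ is assumed.

\textbf{(ii)} Under a strong V-type condition, which the hard instances also satisfy, an elimination algorithm attains $\sqrt K$ for the mean and ERM, $K^{3/5}$ for smooth utilities, and $K^{2/3}$ in general (Theorem~\ref{thm:vupper}).

\textbf{(iii)} Under the Q-type condition, we bound the minimax regret from both sides by the modulus of continuity of $\rho$ in total variation (Theorems~\ref{thm:qlower} and~\ref{thm:qupper}). For monotone LRM, this makes $L_\infty(\rho)$ the optimal factor.

\begin{table}[t]
\caption{Worst-case regret. In the upper block, all parameters other than $K$ are polylogarithmic in $K$. The lower block holds in the range of Corollary~\ref{cor:q}.\label{tb}}
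\begin{center}\small
\begin{tabular}{ll}
\toprule
Risk measure & Regret\\
\midrule
\multicolumn{2}{l}{Strong V-type witness rank (Corollary~\ref{cor:v})}\\
\midrule
Mean, ERM & $\tO(K^{1/2})$\\
Any other OCE with Lipschitz $u'$ & $\widetilde\Theta(K^{3/5})$\\
CVaR & $\widetilde\Theta(K^{2/3})$\\
\midrule
\multicolumn{2}{l}{Q-type witness rank $(d,\alpha,B)$ (Corollary~\ref{cor:q})}\\
\midrule
Any monotone LRM & $\widetilde\Theta\big(L_\infty(\rho)\,\alpha\sqrt{HdK\log|\Theta|}\big)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related Works}

\paragraph{RSRL} Tabular regret bounds are known for ERM \cite{fei}, spectral risks \cite{bastani} and CVaR \cite{wks,ychen}. The sample complexity of discounted problems with OCEs is studied in \cite{mortensen}. With function approximation, \cite{zhao} gives a sample complexity bound for CVaR in low-rank MDPs. The reduction in \cite{wlks} turns an optimistic risk-neutral algorithm into an OCE algorithm with the same rate in $K$. In \cite{source} and \cite{wlks}, the utility affects only a multiplicative factor, whereas here it determines the exponent. Linear and exponential utilities are also known to be exceptional for dynamic programming \cite{marthe}. Our classification is statistical, and holds with state augmentation and unlimited computation.

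\paragraph{Witness rank} Witness rank \cite{sun} is a model-based relative of Bellman rank \cite{jiang}. Like \cite{source}, we use the total variation version of Liu et al.\ \cite{liu}, who prove sample complexity bounds for both types and a regret bound for the Q-type. Our V-type algorithm follows Dong et al.\ \cite{dong} in combining concatenated policies with the exploration design of Dud\'ik et al.\ \cite{dudik}. Our Q-type upper bound is the argument of \cite{liu,source} with a sharper treatment of the horizon.

\paragraph{Regret above $\sqrt K$} The exponents $(p+1)/(2p+1)$ that appear below are those of one-dimensional bandits with H\"older rewards \cite{kleinberg,lws}. Lower bounds based on costly informative actions are familiar from partial monitoring \cite{bartok} and revealing POMDPs \cite{fchen}. We show that these effects survive in fully observed MDPs of low witness rank, for exactly those OCEs that are neither the mean nor ERM.

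\section{Notations}

We write $[N]=\{1,\dots,N\}$ and $\TV(P,Q)=\frac12\|P-Q\|_1$, and identify a law on $\R$ with its distribution function. The relation $a\asymp b$ means that each side is at most a constant times the other. The symbols $\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $K,H,d,B,1/\epsilon$ and $1/\delta$. In statements about $\rho_u$, constants may depend on $u$ unless they are called absolute.

\section{Problem Formulation}

\paragraph{Episodic Markov Decision Process} An \emph{instance} consists of a state space, $A$ actions, a horizon $H$, a fixed initial state, reward laws on $[0,1]$, and a finite class $\Theta$ of transition models $\PP_{\theta,h}$. All of this is known to the learner. The true model $\theta^*\in\Theta$ is not. Policies may be randomized and history-dependent, and $Z^\pi=\sum_{h=1}^Hr_h$ is the return of $\pi$. Expectations $\E^\pi$ refer to the true model.

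\paragraph{Lipschitz Risk Measures} A law-invariant $\rho$ is an LRM on $[0,R]$ if $|\rho(F)-\rho(G)|\le L\|F-G\|_\infty$ for all laws on $[0,R]$. The least such $L$ is $L_\infty(\rho)$. We call $\rho$ \emph{monotone} if $F\le G$ pointwise implies $\rho(F)\ge\rho(G)$.

\paragraph{Optimized Certainty Equivalents} A \emph{utility} is a concave $u:\R\to\R$ with $u(0)=0$ and $u(x)\le x$. Its OCE \cite{bental} is
\[
\rho_u(F)=\max_{b\in\R}J(F,b),\qquad J(F,b)=b+\int u(z-b)\,dF(z).
\]
Whenever we discuss OCEs, returns lie in $[0,1]$ under every model and policy, as in \cite{sun,wks,wlks}. The maximum is then attained in $[0,1]$, and $\rho_u$ is an LRM. The main examples are:
\begin{itemize}
\item the mean, with $u(x)=x$, and ERM, with $u_\gamma(x)=(1-e^{-\gamma x})/\gamma$ for $\gamma>0$;
\item mean--variance, with $u(x)=x-\lambda x^2$ for $\lambda>0$;
\item CVaR, with $u(x)=\min\{x,0\}/\tau$ for $0<\tau<1$.
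\end{itemize}

\paragraph{Regret} If $\pi^k$ is the policy executed in episode $k$, then
\[
\operatorname{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi\rho(Z^\pi)-\rho(Z^{\pi^k})\Big).
\]
The minimax regret $\MR_K$ of an instance is the infimum over algorithms of $\max_{\theta^*\in\Theta}\E\operatorname{Regret}(K)$. As in \cite{source}, each model $\theta$ is assumed to have a $\rho$-optimal policy $\pi_\theta$.

\section{Augmented MDPs and Witness Rank}

\paragraph{Augmented MDPs} The augmented state is $s_h^\dag=(s_h,y_h)$, where $y_h=\sum_{h'<h}r_{h'}$ \cite{bauerle}. A \emph{rule} maps augmented states to actions. For an OCE, write $J(\pi,b)=b+\E^\pi u(Z^\pi-b)$. Backward induction in model $\theta$, with terminal payoff $b+u(y_{H+1}-b)$ and fixed tie-breaking, gives a sequence of greedy rules $\pi_{\theta,b}=(\pi_{\theta,b,h})_h$. Let $b_\theta\in[0,1]$ maximize the resulting value. Then $\pi_\theta=\pi_{\theta,b_\theta}$ is optimal in model $\theta$, since the maxima over $\pi$ and $b$ commute. Put
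\[
\cB=\{b_\theta:\theta\in\Theta\},\qquad \Phi_h=\{\pi_{\theta,b,h}:\theta\in\Theta,\ b\in\cB\}.
\]

\paragraph{Witness Rank} Define the one-step error of a model, and its average when a policy $\pi$ is followed up to step $h$ and a rule $\phi$ then acts:
\[
e_{\theta,h}(s,a)=\TV\big(\PP_{\theta,h}(\cdot|s,a),\PP_{\theta^*,h}(\cdot|s,a)\big),\qquad
W_h(\pi;\phi,\theta)=\E^\pi e_{\theta,h}\big(s_h,\phi(s_h^\dag)\big).
\]

\begin{definition}[Witness rank]\label{def:rank}
Let $\alpha,B\ge1$. A nonnegative matrix $W$ is \emph{$(d,\alpha,B)$-factorizable} if there are vectors $f(x),g(y)\in\R^d$ such that, for all $x$ and $y$,
\[
W(x,y)\le\langle f(x),g(y)\rangle\le\alpha W(x,y),\qquad \|f(x)\|_1\|g(y)\|_\infty\le B.
\]
An instance has witness rank $(d,\alpha,B)$ of one of the following types if the corresponding matrix is $(d,\alpha,B)$-factorizable for every $h$ and every $\theta^*\in\Theta$.
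\begin{itemize}
\item \emph{Q-type}: $\E^{\pi_\theta}e_{\theta',h}(s_h,a_h)$, with rows $\theta$ and columns $\theta'$.
\item \emph{V-type}: $W_h(\pi_\theta;\pi_{\theta',h},\theta')$, with rows $\theta$ and columns $\theta'$.
\item \emph{Strong V-type}: $W_h(\pi;\phi,\theta')$, with all policies $\pi$ as rows and all $(\phi,\theta')\in\Phi_h\times\Theta$ as columns.
\end{itemize}
\end{definition}

The first two conditions are those of \cite[Definition 6.6]{liu} with risk-optimal policies. The first is the one assumed in \cite[Theorem 6.6]{source}. The third matrix contains the second, so the third condition is stronger. It lets the learner concatenate policies, a role played in \cite{dong} by a closure assumption. For example, an MDP with rank-$d$ transitions, in which $y_h$ takes at most $M$ values, satisfies it with dimension $dM$ and $\alpha=1$.

\section{V-Type Witness Rank: The Exponent of $K$}

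\subsection{Lower Bound}

\begin{theorem}\label{thm:vlower}
Suppose that, on laws on $[0,1]$, $\rho_u$ is neither the mean nor an ERM. For every $K\ge2$ there is an instance with the following properties:
\begin{itemize}
\item $A$, $H$ and $\log|\Theta|$ are $\cO(\log K)$;
\item its V-type witness rank is $(1,20,1)$;
\item its strong V-type witness rank is $(d,\alpha,B)$ with $d,B=\cO(\log^2K)$ and $\alpha$ an absolute constant;
\item $\MR_K=\Omega(K^{3/5})$.
\end{itemize}
Suppose in addition that $u(x)<x$ for all $x\ne0$, and that for some $x_0\in(-1,1)$, $a\in\R$ and $p\in[1,2)$,
\begin{equation}\label{eq:rough}
u(x_0)+ay-u(x_0+y)\asymp|y|^p\qquad\text{as }y\to0 .
\end{equation}
Then the same holds with $\MR_K=\Omega(K^{(p+1)/(2p+1)})$.
\end{theorem}

The proof is in Appendix~\ref{app:vlower}. Condition \eqref{eq:rough} holds with $p=1$ at any kink of $u$, so CVaR has regret $\Omega(K^{2/3})$. This excludes every bound of the form $\mathrm{poly}(d,\alpha,B,A,H,\log|\Theta|)K^{c}$ with $c<2/3$. In particular, no estimation function gives the meta-algorithm \texttt{RS-DisRL-M} of \cite{source} a $\sqrt K$ regret bound under V-type witness rank.

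The instance has $N$ leaves, each with a default action tuned to its own threshold. These actions have equal risk, except for one that is better by about $N^{-p}$. A model that places the better action at leaf $m$ uses threshold number $m$. At another leaf $i$, it therefore prefers an action $\ell$ of size about $|m-i|$. We make that action expose the model, which gives rank one. But the action exposes only about $|\ell|$ models and costs $|\ell|N^{-p}$, so it is no cheaper than trying the leaves one at a time.

\subsection{Upper Bound by Elimination}

Algorithm~\ref{alg:elim} treats the thresholds in a finite set $\cB_0$ separately. For each of them it keeps a product class $\Pi^b$ of policies, all of which are near-optimal. The function \texttt{Est}$(\Pi,\epsilon,\delta)$ of Appendix~\ref{app:vupper} executes only policies in $\Pi$. It returns a model that predicts all their trajectory laws within $\epsilon$ in total variation.

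Let $L$ be the oscillation of $b+u(z-b)$ over $(b,z)\in[0,1]^2$. For $\pi\in\Pi^b$ and a rule $\phi$ available at step $h$, define
\[
\Delta_h^b(\pi,\phi)=\max_{\pi'}J(\pi',b)-\max_{\pi':\,\pi'_h=\phi}J(\pi',b),
\]
where $\pi'$ ranges over the members of $\Pi^b$ that agree with $\pi$ before step $h$.

\begin{algorithm}[htbp]
\caption{\texttt{OCE-Elim}}\label{alg:elim}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Thresholds $\cB_0\subseteq\cB$, all initially active.
\STATE {\bfseries Initialize:} $\Phi^b_h=\{\pi_{\theta,b,h}:\theta\in\Theta\}$ and $\delta=1/(|\cB_0|K^2)$. Throughout, $\Pi^b=\prod_h\Phi_h^b$.
\FOR{$r=1$ {\bfseries to} $\lceil\log_2K\rceil$, with $\epsilon_r=2^{-r}$,}
\STATE For each active $b$, call \texttt{Est}$(\Pi^b,\epsilon_r,\delta)$. In the returned model, compute the estimates $\wh\Delta^b_h$ of $\Delta^b_h$ and $\wh J_b$ of $\max_{\pi\in\Pi^b}J(\pi,b)$.
\STATE Simultaneously delete from each $\Phi_h^b$ all $\phi$ with $\max_{\pi\in\Pi^b}\wh\Delta_h^b(\pi,\phi)>2L\epsilon_r$.
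\STATE Deactivate each $b$ with $\wh J_b<\max_{b'\text{ active}}\wh J_{b'}-2L\epsilon_r$.
\ENDFOR
\STATE Play any remaining policy of an active threshold. (Stop whenever $K$ episodes are used up.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vupper}
Assume strong V-type witness rank $(d,\alpha,B)$, and let $\Gamma=\alpha^2d^2AH^6\log(2|\Theta|)$.
\begin{enumerate}
\item[(a)] For the mean and for ERM, $\MR_K=\tO(\sqrt{\Gamma K})$.
\item[(b)] For every utility, $\MR_K=\tO\big(\Gamma^{p/(2p+1)}K^{(p+1)/(2p+1)}\big)$ with $p=1$. The same holds with $p\in(1,2]$ if $u'$ exists and is $(p-1)$-H\"older on $[-1,1]$.
\item[(c)] For every utility, $\tO(\Gamma/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy with probability $1-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:vupper}. Combining the two theorems gives the classification.

\begin{corollary}\label{cor:v}
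Consider the instances of strong V-type witness rank in which $d,\alpha,B,A,H$ and $\log|\Theta|$ are at most $C\log^2K$, for a large enough constant $C=C(u)$. Among OCEs, the worst-case $\MR_K$ is $\tO(\sqrt K)$ for the mean and ERM, and for no other. It is $\widetilde\Theta(K^{3/5})$ for every other OCE with $u'$ Lipschitz on $[-1,1]$, and $\widetilde\Theta(K^{2/3})$ for CVaR. For $u(x)=x-|x|^p/p$ with $1\le p\le2$, it is $\widetilde\Theta(K^{(p+1)/(2p+1)})$.
\end{corollary}

By part (c), the sample complexity is of order at most $\epsilon^{-2}$ in all these cases. The separation comes entirely from the cost of exploring. For CVaR, exploring first and then committing already has the optimal exponent.

\section{Q-Type Witness Rank: The Lipschitz Factor}

Now let $\rho$ be any law-invariant functional on laws on $[0,R]$ whose modulus
\[
\omega(\eta)=\sup\{\rho(G)-\rho(F):\TV(F,G)\le\eta\}
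\]
tends to $0$ with $\eta$. Returns lie in $[0,R]$. The results of this section are proved in Appendix~\ref{app:q}.

\subsection{Lower Bound}

\begin{theorem}\label{thm:qlower}
Let $1\le R<H$ and $d\ge1$ be integers. Suppose that $\alpha\ge4$, $\beta\ge4\log(32K)$ and $K\ge Hd\beta$. There is an instance with $\log|\Theta|\le\beta$ and Q-type witness rank $(d,\alpha,1)$ such that
\[
\MR_K\ge\frac K2\big(\omega(\eta)-\omega(1/K)\big),\qquad\text{where}\quad \eta=\frac{\alpha}{26}\sqrt{\frac{(H-R)d\beta}{K}} .
\]
The factorization holds even with all policies as rows.
\end{theorem}

\subsection{Upper Bound by MLE Approach}

\begin{theorem}\label{thm:qupper}
Assume Q-type witness rank $(d,\alpha,B)$, $\beta\ge\max\{1,\log|\Theta|\}$ and $K\ge H^3d\beta$. Then
\[
\MR_K=\tO\Big(K\,\omega\big(\alpha\sqrt{Hd\beta/K}\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:q}
For every monotone LRM on $[0,R]$ there is $\eta_0>0$ with the following property. If the parameters satisfy the hypotheses of both theorems, $H\ge2R$ and $\eta\le\eta_0$, then the worst-case $\MR_K$ is
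\[
\widetilde\Theta\big(L_\infty(\rho)\,\alpha\sqrt{Hd\beta K}\big),
\]
with constants independent of $\rho$. For CVaR, $L_\infty(\rho)=R/\tau$ and one may take $\eta_0=\tau$.
\end{corollary}

Thus the polynomial in $H$ in \cite[Theorem 6.6]{source} can be lowered to $\sqrt H$, and after that only logarithmic factors can be gained. The tabular factor $\tau^{-1/2}$ arises because a change of size $\eta$ in a probability of size $\tau$ is detected with $\tau/\eta^2$ samples. Witness rank guarantees only that other policies see \emph{some} change of size $\eta$, and detecting that change can take $1/\eta^2$ samples.

\section{Conclusion}

Under Q-type witness rank, a monotone LRM costs its Lipschitz constant and leaves the rate $\sqrt K$ intact. Under strong V-type witness rank, every OCE except the mean and ERM changes the rate. These results have limits. The algorithms are not computationally efficient, and we have not optimized $\Gamma$. The hard V-type instances are not low-rank MDPs, so they do not contradict the low-rank bound of \cite{source}. We also make no claim about the least-squares and model-free bounds of that paper, which use other complexity measures.

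\appendix

\section{V-Type Lower Bound}\label{app:vlower}

\subsection{Reward Laws}

We need reward laws of equal risk whose optimal thresholds fill an interval.

\begin{lemma}[Laws of equal risk]\label{lem:ridge}
Let $u$ be as in Theorem~\ref{thm:vlower}, and set $p=2$ in the first case of that theorem. There are a nondegenerate compact interval $I\subset[0,1]$, constants $c\in\R$ and $v>0$, and laws $G_t^\xi$ on $[0,1]$ for $t\in I$ and $\xi\in\{\pm1\}$, such that
\[
J(G_t^\xi,b)=c+v\xi-D_t^\xi(b).
\]
Here $D_t^\xi(b)>0$ for all $b\neq t$, and $D_t^\xi(b)\asymp|b-t|^p$ uniformly over $b,t\in I$.
\end{lemma}

\begin{proof}
Put $\psi(x)=x-u(x)$. This function is convex and nonnegative, $\psi(0)=0$, and $J(F,b)=\E Z-\E\psi(Z-b)$ for $Z\sim F$. Let $\psi'$ be a selection of its subgradients, with $\psi'(x_0)=1-a$ in the second case.

\emph{Step 1: an interval.} Call an open interval $U\ni0$ of length less than $1$ \emph{admissible} if $\psi$ is positive somewhere in $U$ on each side of $0$. Then $\psi'$ takes each sign on a subinterval of $U$. We claim that on some admissible $U$, the utility is not of the form $u_\gamma$.

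If the interval $\{\psi=0\}$ had length at least $1$, it would contain $[-b,1-b]$ for some $b$, and $\rho_u$ would be the mean. So admissible intervals exist. Suppose that $u$ has the form $u_\gamma$ on each of them. Then $\gamma=-u''(0)$ is always the same, and $\{\psi=0\}=\{0\}$. Hence every open interval containing $0$ of length less than $1$ is admissible. It follows that $u=u_\gamma$ on $[-1,1]$, so $\rho_u$ is an ERM. This contradiction proves the claim.

In the second case, take instead any open $U$ of length less than $1$ that contains $0$ and $x_0$. It is admissible. By \eqref{eq:rough} with $p<2$, $u$ is not smooth on $U$, so it is not of the form $u_\gamma$ there.

\emph{Step 2: a perturbation.} There is $\chi\in C_c^\infty(U)$ with
\[
\int\chi=0,\qquad\int\chi\psi'=0,\qquad\int\chi u=1 .
\]
Otherwise the third linear functional would vanish on the common kernel of the first two. Then $u=a_0+a_1\psi'$ almost everywhere on $U$, with $a_1\ne0$ because $u$ is not constant on $U$. A monotone function that agrees almost everywhere with a continuous one on an open interval agrees with it everywhere. So $\psi$ is $C^1$ on $U$, $\psi'(0)=0$ and $a_0=0$. The equation becomes $u'=1-\gamma u$ with $\gamma=1/a_1$. Thus $u=u_\gamma$ on $U$, and $\gamma>0$ by concavity. This contradicts Step 1.

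\emph{Step 3: a base law.} Choose a compact interval $U'\subset U$ that contains the support of $\chi$ and has $\psi'$ of both signs in its interior. Take $\mu=q\delta_{x_0}+k(x)dx$, where $k\in C_c^\infty(U)$ is nonnegative and is positive on $U'$. Let $q=0$ in the first case and $q>0$ in the second. Adding to $k$ a bump on which $\psi'$ has the appropriate sign, and normalizing, makes $\mu$ a probability measure with $\int\psi'd\mu=0$. Put $m_0=\int u\,d\mu$.

For a small $s_0>0$ and all $|s|\le s_0$, we have $k_s:=k+s\chi\ge k/2$. Let $X_s\sim q\delta_{x_0}+k_s(x)dx$. Then $\E\psi'(X_s)=0$ and $\E u(X_s)=m_0+s$. So the law $F$ of $t+X_s$ satisfies
\[
J(F,t+y)=t+m_0+s-\E\big[\psi(X_s-y)-\psi(X_s)+y\psi'(X_s)\big].
\]
For small $|y|$, the atom contributes a term $\asymp q|y|^p$ to the expectation, by \eqref{eq:rough}. The density contributes $\Psi_s(y)-\Psi_s(0)-y\Psi_s'(0)$, where $\Psi_s(y)=\int\psi(x)k_s(x+y)dx$. We have $\Psi_s''(y)=\int k_s(x+y)\,d\psi'(x)$, and the measure $d\psi'$ has positive mass in the interior of $U'$. Hence $\Psi_s''(y)\asymp1$ for small $|y|$. The expectation is therefore $\asymp|y|^p$, uniformly over $|s|\le s_0$ and $|y|\le y_0$, for some $y_0>0$. By convexity it is positive for all $y\ne0$.

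\emph{Step 4: the family.} Choose $\bar t$ with $\bar t+\overline U\subset(0,1)$. Choose $v>0$ with $2v\le\min\{s_0,y_0\}$, so small that $I=[\bar t-v,\bar t+v]$ satisfies $I+U\subset[0,1]$. Let $G_t^\xi$ be the law of $t+X_s$ with $s=\bar t-t+v\xi$. The lemma holds with $c=\bar t+m_0$.
\end{proof}

\subsection{The Instance}

Let $N$ be the least power of two with $N\ge\max\{4,K^{1/(2p+1)}\}$. Let $t_{-N},\dots,t_{2N}$ be equally spaced points spanning $I$. By Lemma~\ref{lem:ridge}, there are constants $0<\kappa_1\le\kappa_2$ with
\[
\kappa_1|j-j'|^p\le N^pD^\xi_{t_j}(t_{j'})\le\kappa_2|j-j'|^p .
\]
Set
\[
\zeta=\frac{\kappa_1}{8\kappa_2},\qquad\lambda=\min\Big\{\frac18,\frac{\kappa_1}{16v}\Big\},\qquad\eta=\lambda N^{-p},\qquad\sigma_\ell(x)=\frac{1+\ell^2}{1+\ell^2+x^2}.
\]
The action set $\cA$ consists of $0$ and the integers $\pm\lceil(1+\zeta)^n\rceil$, $n\ge0$, that lie in $[-N,N]$. Thus $A=\cO(\log N)$. For every integer $x$ with $|x|\le N$, there is $\ell_0\in\cA$ with
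\begin{equation}\label{eq:grid}
|\ell_0|\le|x|,\qquad|x-\ell_0|\le\zeta|x| .
\end{equation}
Indeed, for $x>0$ take the largest $n$ with $(1+\zeta)^n\le x$.

Let $\Theta=[N]$ and $H=\log_2N+2$. Model $m$ is defined as follows.
\begin{enumerate}
\item In the first $H-2$ steps the agent descends a binary tree, moving right exactly when its action is positive. It reaches a leaf $i\in[N]$.
\item At leaf $i$, action $\ell$ leads to the state $(i+\ell,\xi,z_1,\dots,z_N)$. Here $\xi,z_1,\dots,z_N$ are independent signs with
\[
\E\xi=\eta\big(\one\{(i,\ell)=(m,0)\}-|\ell|\big),\qquad \E z_m=\eta\,\sigma_\ell(i-m),\qquad\E z_{m'}=0\quad(m'\neq m).
\]
These means are valid because $\eta N\le1/8$.
\item At step $H$, every action earns a reward drawn from $G^\xi_{t_{i+\ell}}$ and ends the episode. All earlier rewards are zero.
\end{enumerate}
Only step $H-1$ depends on the model. In model $m$, the value of $(i,\ell)$ at threshold $b$ is
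\begin{equation}\label{eq:value}
c+v\eta\big(\one\{(i,\ell)=(m,0)\}-|\ell|\big)-\E D^\xi_{t_{i+\ell}}(b).
\end{equation}
Its maximum is $c+v\eta$, attained only at $(i,\ell,b)=(m,0,t_m)$. Hence $b_m=t_m$ and $\cB=\{t_1,\dots,t_N\}$.

\subsection{Witness Rank of the Instance}

\begin{lemma}[Greedy actions]\label{lem:greedy}
In any model, if $\ell$ is greedy at leaf $i$ for the threshold $t_j$ with $j\in[N]$, then $|\ell-x|\le|x|/2$, where $x=j-i$.
\end{lemma}

\begin{proof}
If $x=0$, then $\ell=0$ is the unique maximizer of \eqref{eq:value}. Otherwise compare $\ell$ with the action $\ell_0$ from \eqref{eq:grid}, and multiply by $N^p$:
\[
\kappa_1|x-\ell|^p\le v\lambda+v\lambda|x|+\kappa_2\zeta^p|x|^p\le(2v\lambda+\kappa_2\zeta)|x|^p\le\frac{\kappa_1}4|x|^p\le\kappa_1\Big(\frac{|x|}2\Big)^p.\qedhere
\]
\end{proof}

\begin{lemma}[Low rank]\label{lem:rank}
The instance has V-type witness rank $(1,20,1)$. It has strong V-type witness rank $(d,\alpha,B)$ with $d,B=\cO(\log^2N)$ and $\alpha$ an absolute constant.
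\end{lemma}

\begin{proof}
All constants in this proof are absolute. Only step $H-1$ needs attention, and we omit this index. Let $m^*$ be the true model. Its columns are zero. For $m\ne m^*$, the two transition laws are products that differ only in $z_m$, $z_{m^*}$ and $\xi$. They differ in $\xi$ only if $\ell=0$ and $i\in\{m,m^*\}$, and then by $\eta/2$ in total variation. The distance between products lies between the maximum and the sum of the coordinate distances. Since $\sigma_\ell(0)=1$, this gives
\begin{equation}\label{eq:err}
\frac\eta2\max\{\sigma_\ell(i-m),\sigma_\ell(i-m^*)\}\le e_m(i,\ell)\le\eta\big(\sigma_\ell(i-m)+\sigma_\ell(i-m^*)\big).
\end{equation}

If $\ell$ is the action of $\pi_m$ at leaf $i$, then $|\ell|\ge|i-m|/2$ by Lemma~\ref{lem:greedy}. So $\sigma_\ell(i-m)\ge1/5$ and $e_m(i,\ell)\in[\eta/10,2\eta]$. The choice $f=1$, $g(m)=2\eta\one\{m\neq m^*\}$ proves the first claim.

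For the second claim, fix $j,m\in[N]$. Let $r=r(j,m)\le N$ be the least power of two with $r\ge1+|j-m|$. Let $\ell$ be greedy at leaf $i$ for $t_j$ in any model, and put $x=j-i$. Lemma~\ref{lem:greedy} gives $1+\ell^2\asymp1+x^2$. Since $i-m=(j-m)-x$, we also have $1+x^2+(i-m)^2\asymp x^2+r^2$. Considering $|x|\le r$ and $|x|>r$ separately, we obtain
\begin{equation}\label{eq:sigma}
\sigma_\ell(i-m)\asymp\frac{1+x^2}{x^2+r^2}\asymp\frac1{r^2}+\min\Big\{1,\frac{x^2}{r^2}\Big\}\asymp\frac1{r^2}+\big(1-e^{-(i-j)^2/r^2}\big).
\end{equation}
The Gaussian kernel is positive definite, so for each $r$ there are $N$ unit vectors with inner products $e^{-(i-j)^2/r^2}$. Apply Lemma~\ref{lem:jl} to these vectors and the origin. This yields $w_{r,1},\dots,w_{r,N}$ in dimension $\cO(\log N)$, of norm at most $2$, with $\|w_{r,i}-w_{r,j}\|^2\asymp1-e^{-(i-j)^2/r^2}$.

Let $f(i)$ concatenate the blocks $(1,\,w_{r,i},\,\|w_{r,i}\|^2)$ over $r=1,2,4,\dots,N$. Let $g(j,m)$ equal $(r^{-2}+\|w_{r,j}\|^2,\,-2w_{r,j},\,1)$ in the block $r=r(j,m)$, and zero in all other blocks. By \eqref{eq:sigma},
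\[
\langle f(i),g(j,m)\rangle=r^{-2}+\|w_{r,i}-w_{r,j}\|^2\asymp\sigma_\ell(i-m).
\]
To the row $\pi$, assign the vector $\E^\pi f(i)$. To a column $(\phi,m)$ with $m\ne m^*$ and $\phi$ greedy for $t_j$, assign $C\eta\,(g(j,m)+g(j,m^*))$, with $C$ a large constant. By \eqref{eq:err}, the inequalities of Definition~\ref{def:rank} hold at each leaf, and hence after averaging over leaves. The dimension is $\cO(\log^2N)$. All coordinates are bounded by a constant, so $B=\cO(d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vlower}}

By Lemma~\ref{lem:rank}, only the regret bound remains. Fix an algorithm, and let $(i_k,\ell_k)$ be its leaf and action in episode $k$. Write $P_m$ and $\E_m$ for probability and expectation under model $m$. Put
\[
T_m=\#\{k:(i_k,\ell_k)=(m,0)\},\qquad S=\sum_{k=1}^K|\ell_k| .
\]
For each $b$, the value $J(\pi^k,b)$ is the average of \eqref{eq:value} over the pair chosen by $\pi^k$. Dropping the nonnegative term $\E D$ gives an upper bound that does not depend on $b$, and hence an upper bound on $\rho_u(Z^{\pi^k})$. This also covers randomized policies. Therefore
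\begin{equation}\label{eq:reg}
\E_m\operatorname{Regret}(K)\ge v\eta\,\E_m[K-T_m+S].
\end{equation}
The events $E_m=\{S\le K,\ T_m>K/2\}$ are disjoint. Outside $E_m$, we have $K-T_m+S\ge K/2$.

Introduce a reference model $0$, in which $\E\xi=-\eta|\ell|$ and every $z_m$ is unbiased. The divergence from an unbiased sign to one of mean $x$ is $-\frac12\log(1-x^2)\le x^2$ for $|x|\le1/2$. So the divergences from model $0$ to model $m$ at a pair $(i,\ell)$, summed over $m$, are at most
\[
\eta^2\Big(1+\sum_{x\in\mathbb Z}\sigma_\ell(x)^2\Big)\le\eta^2\Big(2+\int_\R\sigma_\ell(x)^2dx\Big)=\eta^2\Big(2+\frac\pi2\sqrt{1+\ell^2}\Big)\le4\eta^2(1+|\ell|).
\]
Stop the interaction as soon as a chosen action takes the running sum of the $|\ell_k|$ above $K$, before its outcome is seen. Let $\bar P_m$ be the law of the stopped record. This record determines every $E_m$. Its observed transitions satisfy $\sum(1+|\ell_k|)\le2K$, so the chain rule gives $\sum_m\KL(\bar P_0\|\bar P_m)\le8\eta^2K$. By the inequalities of Pinsker and Jensen, and because $K\le N^{2p+1}$,
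\[
\frac1N\sum_{m=1}^NP_m(E_m)\le\frac1N+\sqrt{\frac{4\eta^2K}N}\le\frac14+2\lambda\le\frac12 .
\]
For some $m$, \eqref{eq:reg} is therefore at least $v\eta K/4$. Since $N\le4K^{1/(2p+1)}$, this is $\Omega(K^{(p+1)/(2p+1)})$. \qed

\section{V-Type Upper Bound}\label{app:vupper}

\subsection{Algorithm \texttt{Est}}

Let $\mu_\theta^\pi$ be the trajectory law of $\pi$ in model $\theta$. The input is a nonempty class $\Pi=\prod_h\Phi_h'$ with $\Phi_h'\subseteq\Phi_h$, together with $\epsilon,\delta\in(0,1)$. Put $\epsilon'=\epsilon/(2H)$ and $\lambda=\epsilon'^2/(2dB^2)$. Let $T=\tO(d)$ be the least positive integer with $T>2d\log(1+T/(d\lambda))$, and set
\[
\zeta=\frac{\epsilon'}{\alpha\sqrt{2T}},\qquad\iota=\log\frac{4H^2T|\Theta|^3}{\delta},\qquad n=\Big\lceil\frac{144A\iota}{\zeta^2}\Big\rceil .
\]
For a distribution $q$ on $\Phi_h'$, write $q(a|x)=q\{\phi:\phi(x)=a\}$ and $\cA_h(x)=\{\phi(x):\phi\in\Phi_h'\}$. The set $\wh\Theta$ below is the confidence set of Lemma~\ref{lem:mle}, formed from all episodes of the current call.

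\begin{algorithm}[htbp]
\caption{\texttt{Est}$(\Pi,\epsilon,\delta)$}
\begin{algorithmic}[1]
\FOR{at most $HT$ rounds}
\STATE Find $\pi\in\Pi$ and $\theta,\theta'\in\wh\Theta$ with $\TV(\mu^\pi_\theta,\mu^\pi_{\theta'})>\epsilon$. If there are none, leave the loop.
\FOR{$h=1$ {\bfseries to} $H$}
\STATE Run $\pi$ for $n$ episodes. Let $x_1,\dots,x_n$ be the augmented states at step $h$.
\STATE Choose $q$ on $\Phi_h'$ to maximize $\sum_{i\le n}\sum_{a\in\cA_h(x_i)}\log q(a|x_i)$.
\STATE Run $\pi$ for $n$ more episodes, each time replacing its $h$-th rule by a fresh draw from $q$.
\ENDFOR
\ENDFOR
\STATE {\bfseries Return} any $\wh\theta\in\wh\Theta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Estimation within a product class]\label{lem:est}
\texttt{Est} executes only policies in $\Pi$ and uses $\tO(\Gamma/(H\epsilon)^2)$ episodes. With probability at least $1-\delta$, its output satisfies $\TV(\mu^\pi_{\wh\theta},\mu^\pi_{\theta^*})\le\epsilon$ for all $\pi\in\Pi$.
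\end{lemma}

\begin{proof}
The class $\Pi$ is a product, and there are at most $2H^2Tn$ episodes. This proves the first sentence.

Consider the inner iteration for $(\pi,h)$, and let $\wh\E$ denote the average over $x_1,\dots,x_n$. The objective for $q$ is finite at the uniform distribution. At a maximizer, its derivative toward any point mass $\delta_\phi$ is nonpositive, which gives
\begin{equation}\label{eq:design}
\wh\E\,\frac1{q(\phi(x)|x)}\le A\qquad\text{for all }\phi\in\Phi_h'.
\end{equation}
For $x=(s,y)$, write $e_{\theta,\phi}(x)=e_{\theta,h}(s,\phi(x))$. There are at most $|\Theta|^3$ pairs $(\theta,\phi)$ and at most $H^2T$ inner iterations. By \eqref{eq:mgf}, Markov's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy
\begin{equation}\label{eq:emp}
\E^\pi e_{\theta,\phi}\le2\wh\E e_{\theta,\phi}+\frac{2\iota}n,\qquad\wh\E e_{\theta,\phi}^2\le2\E^\pi e_{\theta,\phi}^2+\frac\iota n .
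\end{equation}
Assume also the event of Lemma~\ref{lem:mle}, which fails with probability at most $\delta/2$.

Any $\theta$ in a later confidence set satisfies $\sum_{\phi'}q(\phi')\E^\pi e_{\theta,\phi'}^2\le10\iota/n$. By Cauchy--Schwarz, \eqref{eq:design} and \eqref{eq:emp},
\[
(\wh\E e_{\theta,\phi})^2\le A\,\wh\E\big[q(\phi(x)|x)\,e_{\theta,\phi}(x)^2\big]\le A\sum_{\phi'}q(\phi')\wh\E e_{\theta,\phi'}^2\le\frac{21A\iota}n .
\]
Using \eqref{eq:emp} once more, every such $\theta$ satisfies
\begin{equation}\label{eq:tested}
W_h(\pi;\phi,\theta)\le12\sqrt{A\iota/n}\le\zeta\qquad\text{for all }\phi\in\Phi_h'.
\end{equation}

Suppose that all $HT$ rounds find a triple. In each round, one of the two models has a trajectory law more than $\epsilon/2$ from the true one. By Lemma~\ref{lem:sim}, this model $\theta$ has $W_h(\pi;\pi_h,\theta)>\epsilon'$ for some $h$. The same $h$ occurs in at least $T$ rounds. Let $f_t$ and $g_t$, for $t\in[T]$, be the vectors of the row $\pi$ and the column $(\pi_h,\theta)$ in the first $T$ of these rounds. Normalize them and define $\Lambda_t$ as in Lemma~\ref{lem:ell}.

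We have $\langle f_t,g_t\rangle>\epsilon'$. By \eqref{eq:tested}, $0\le\langle f_s,g_t\rangle\le\alpha\zeta$ for $s<t$. Hence
\[
\|g_t\|^2_{\Lambda_t}\le\lambda dB^2+T\alpha^2\zeta^2=\epsilon'^2,
\]
and so $\|f_t\|_{\Lambda_t^{-1}}>1$ for every $t\in[T]$. This contradicts Lemma~\ref{lem:ell} and the choice of $T$. The loop therefore ends because no triple exists. Since $\theta^*\in\wh\Theta$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vupper}}

With probability at least $1-1/K$, all calls to \texttt{Est} in Algorithm~\ref{alg:elim} succeed. The complementary event contributes $\cO(1)$ to the expected regret; on it, the algorithm may play arbitrarily if a class becomes empty. Assume success, so that every value estimated in phase $r$ is accurate within $L\epsilon_r$. Put $J^*(b)=\max_\pi J(\pi,b)$ and $J^\circ=\max_{b\in\cB_0}J^*(b)$.

Suppose that $\pi_{\theta^*,b}\in\Pi^b$ at the start of phase $r$, as it is initially. This policy is optimal for $J(\cdot,b)$ from every augmented state. With $V_h$ and $Q_h$ its value functions, we get
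\[
\Delta^b_h(\pi,\phi)=\E^\pi\big[V_h(s_h^\dag)-Q_h(s_h^\dag,\phi(s_h^\dag))\big],\qquad J^*(b)-J(\pi,b)=\sum_{h=1}^H\Delta^b_h(\pi,\pi_h).
\]
Since $|\wh\Delta_h^b-\Delta^b_h|\le2L\epsilon_r$, no rule of $\pi_{\theta^*,b}$ is deleted, and the supposition holds by induction. Moreover, every surviving policy has $J^*(b)-J(\pi,b)\le4HL\epsilon_r$. In the same way, a threshold attaining $J^\circ$ stays active, and every surviving threshold has $J^\circ-J^*(b)\le4L\epsilon_r$.

Consequently, a policy executed for threshold $b$ in phase $r$ has $J^\circ-J(\pi,b)\le8(H+1)L\epsilon_r$. For $r=1$ this follows from the definition of $L$. By Lemma~\ref{lem:est}, phase $r$ has $K_r\le\min\{K,\tO(|\cB_0|\Gamma/(H\epsilon_r)^2)\}$ episodes, so $HK_r\epsilon_r=\tO(\sqrt{|\cB_0|\Gamma K})$. The episodes after the last phase add $\cO(H)$. Writing $b^k$ for the threshold used in episode $k$, we conclude that
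\begin{equation}\label{eq:surrogate}
\sum_{k=1}^K\big(J^\circ-J(\pi^k,b^k)\big)=\tO\big(\sqrt{|\cB_0|\Gamma K}\big).
\end{equation}

(a) Take $\cB_0$ to be any single threshold. For the mean, $J(\pi,b)=\rho(Z^\pi)$. For ERM, $J(\pi,b)=b+(1-e^{\gamma(b-\rho(Z^\pi))})/\gamma$, which increases in $\rho(Z^\pi)$ with slope at least $e^{-\gamma}$. In both cases the regret is at most a constant times \eqref{eq:surrogate}.

(b) We may assume $K\ge\Gamma$, since the bound is otherwise trivial. Divide $[0,1]$ into $N_0=\lceil(K/\Gamma)^{1/(2p+1)}\rceil$ equal intervals. Let $\cB_0$ contain one point of $\cB$ from each interval that meets $\cB$. The function $J(\pi_{\theta^*},\cdot)$ has a global maximum at $b_{\theta^*}$, equal to the optimal risk value $\rho^*$. It is always Lipschitz on $[0,1]$. Under the H\"older assumption, its derivative is $(p-1)$-H\"older there and vanishes at $b_{\theta^*}$. In either case $\rho^*-J^\circ=\cO(N_0^{-p})$. Since $\rho_u(Z^{\pi^k})\ge J(\pi^k,b^k)$, the regret is $\tO(\sqrt{N_0\Gamma K}+KN_0^{-p})$, which is the stated bound.

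(c) Run \texttt{Est} with accuracy $\epsilon/(2L)$ on $\prod_h\Phi_h$, a class that contains $\pi_{\theta^*}$. Output the member with the largest $\rho_u$ in the returned model. \qed

\section{Q-Type Lower and Upper Bounds}\label{app:q}

\subsection{Proof of Theorem~\ref{thm:qlower}}

Assume $\omega(\eta)>\omega(1/K)$, since otherwise there is nothing to prove. Choose laws $F,G$ with $\TV(F,G)\le\eta$ and
\[
\Delta:=\rho(G)-\rho(F)-\omega(1/K)\ge\tfrac56\big(\omega(\eta)-\omega(1/K)\big).
\]
Put $D=(H-R)d$, $N=\lfloor e^\beta/D\rfloor$ and $\eta'=\sqrt{D\beta/(40K)}$. Then $\eta'<1$ and $\eta\le\alpha\eta'/4$. Since $D\le K$ and $e^{\beta/4}\ge32K$, we also have $N\ge e^{3\beta/4}$.

\paragraph{The instance} There are $D$ groups $\nu=(h,j)\in[H-R]\times[d]$, each with $N$ arms. As in \cite{domingues}, the agent starts in a waiting state. At step $h\le H-R$, it either waits or pulls an arm of a group $(h,j)$. At step $H-R$, waiting counts as pulling a fixed arm of that step. A pull leads to a state that contains a number $x\in[0,R]$ and a vector $z\in\{\pm1\}^N$. The agent then receives $x/R$ in each of the next $R$ steps, and nothing else.

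In the reference model $P_0$, every pull gives independent $x,z_1,\dots,z_N$, with $x\sim F$ and unbiased signs. The class $\Theta$ has one model $P_\theta$ for each arm $\theta=(\nu,m)$. It differs from $P_0$ in two ways: $\E z_m=\eta'$ at every arm of group $\nu$, and $x\sim G$ at the arm $\theta$ itself. Let $Q_\theta$ be the auxiliary model that makes only the first change. We use the same symbols for the laws of the whole interaction. Under $P_\theta$, a policy that pulls $\theta$ with probability $q$ has return law $qG+(1-q)F$. An optimal policy exists by continuity in $q$.

\paragraph{Witness rank} Let $\theta\ne\theta^*$, and consider an arm of group $\nu$. If neither $\theta$ nor $\theta^*$ lies in $\nu$, the error $e_{\theta,h}$ at this arm is zero. Otherwise it lies between $\eta'/2$ and $\bar e=\min\{1,\eta+\eta'\}$, and $\bar e\le\alpha\eta'/2$ because $\alpha\ge4$. Let $f_h(\pi)_j$ be the probability that $\pi$ pulls an arm of group $(h,j)$. Let $g_h(\theta)_j=\bar e$ if $\theta\ne\theta^*$ and one of the two lies in $(h,j)$, and let it be zero otherwise. This is a $(d,\alpha,1)$-factorization.

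\paragraph{Regret} Fix an algorithm. Let $q_k(\theta)$ be the probability that $\pi^k$ pulls $\theta$. It depends only on the policy, and $\sum_\theta q_k(\theta)=1$. Define
\[
E_\theta=\Big\{\max_{k\le K}q_k(\theta)>\frac1{10K}\Big\}.
\]
Under $P_\theta$ and outside $E_\theta$, every return law is within $1/K$ of $F$, so the regret is at least $K\Delta$. It suffices to show that $P_\theta(E_\theta)$ is at most $4/10$ on average over $\theta$, since $\frac6{10}\cdot\frac56=\frac12$.

Couple $P_\theta$ and $Q_\theta$ until arm $\theta$ is first pulled. The probability that it is pulled in some episode with $q_k(\theta)\le1/(10K)$ is at most $1/10$. Let $T_\nu$ count the pulls in the group $\nu$ of $\theta$, and put $M=\lfloor10K/D\rfloor$. Then
\begin{equation}\label{eq:split}
P_\theta(E_\theta)\le\tfrac1{10}+Q_\theta(T_\nu>M)+Q_\theta(E_\theta,\,T_\nu\le M).
\end{equation}
Generate in advance the vectors $z^{(1)},z^{(2)},\dots$ shown at successive pulls in group $\nu$. Both events on the right of \eqref{eq:split} depend on this sequence only through its first $M$ terms. On such events, the density of $Q_{(\nu,m)}$ with respect to $P_0$ is
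\[
Y_m=\prod_{s\le M}\big(1+\eta'z^{(s)}_m\big).
\]
Under $P_0$, the variables $Y_1,\dots,Y_N$ are independent, with mean $1$ and second moment $(1+\eta'^2)^M\le e^{\beta/4}$. Therefore
\[
\frac1N\sum_mQ_{(\nu,m)}(T_\nu>M)\le P_0(T_\nu>M)+\sqrt{e^{\beta/4}/N}\le P_0(T_\nu>M)+\tfrac1{10}.
\]
Since $\sum_\nu T_\nu=K$, the average of $P_0(T_\nu>M)$ over $\nu$ is at most $K/(D(M+1))\le1/10$.

By Cauchy--Schwarz, the last term of \eqref{eq:split} is at most $\sqrt{e^{\beta/4}P_0(E_\theta)}$. At most $10K^2$ of the events $E_\theta$ can occur together. The average of this term over $\theta$ is thus at most
\[
\sqrt{10K^2e^{\beta/4}/N}\le\sqrt{10}\,Ke^{-\beta/4}\le\tfrac1{10}.
\]
The four contributions sum to $4/10$. \qed

\subsection{Proof of Theorem~\ref{thm:qupper}}

Subdividing the segment between two laws shows that
\begin{equation}\label{eq:subadd}
\omega(x)\le(1+x/\epsilon)\,\omega(\epsilon)\qquad\text{for all }x\ge0,\ \epsilon>0.
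\end{equation}
Put $\iota=\log(2K|\Theta|)$ and $n=\lceil10H\iota\rceil$. Proceed in batches of $n$ episodes. In batch $t$, play $\pi_{\theta_t}$, where $\theta_t$ has the largest optimal value in the confidence set of Lemma~\ref{lem:mle}. Assume the event of that lemma, which has probability at least $1-1/K$. By optimism, each episode of batch $t$ has regret at most $\omega(\delta_t)$, where $\delta_t$ is the total variation distance between the trajectory laws of $\pi_{\theta_t}$ under $\theta_t$ and $\theta^*$.

Fix $t$, and abbreviate $e_h=e_{\theta_t,h}(s_h,a_h)$. Put $Y=\sum_he_h^2$, and for batches $i<t$ let $c_i=\E^{\pi_{\theta_i}}\min\{1,Y\}$. Lemma~\ref{lem:mle} gives $\sum_{i<t}c_i\le10\iota/n\le1/H$. Under $\pi_{\theta_i}$ we have $\E e_h\le\E[e_h\one\{Y\le1\}]+c_i$, so
\[
\sum_{i<t}\sum_h(\E^{\pi_{\theta_i}}e_h)^2\le\sum_{i<t}(2c_i+2Hc_i^2)\le\frac{40\iota}n .
\]
Form $\Lambda_{h,t}$ from the vectors $f_h(\theta_i)$ as in Lemma~\ref{lem:ell}, with $\lambda=1/(nHdB^2)$. Then $\sum_h\|g_h(\theta_t)\|^2_{\Lambda_{h,t}}\le41\alpha^2\iota/n$. Put $x_t=\sum_h\|f_h(\theta_t)\|^2_{\Lambda_{h,t}^{-1}}$. By Lemma~\ref{lem:sim} and Cauchy--Schwarz,
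\[
\delta_t\le\one\{x_t>1\}+\sqrt{41\alpha^2\iota\min\{1,x_t\}/n}.
\]
Lemma~\ref{lem:ell} gives $\sum_t\min\{1,x_t\}=\tO(Hd)$. Summed over all episodes, the distances are therefore at most
\[
\tO\big(nHd+\alpha\sqrt{Hd\iota K}\big)=\tO\big(\alpha\sqrt{Hd\beta K}\big),
\]
where we used $K\ge H^3d\beta$. Now apply \eqref{eq:subadd} with $\epsilon=\alpha\sqrt{Hd\beta/K}$. The failure event adds at most $\omega(1)\le2K\omega(\epsilon)$ to the expected regret. \qed

\subsection{Proof of Corollary~\ref{cor:q}}

Since $\|F-G\|_\infty\le\TV(F,G)$, we have $\omega(\epsilon)\le L_\infty(\rho)\epsilon$. With Theorem~\ref{thm:qupper}, this gives the upper bound.

Conversely, let $\|F-G\|_\infty=x$. Move the lowest mass $x$ of $F$ to the point $R$, as in \cite{keramati}. The resulting law $F'$ equals $\max\{F-x,0\}$ on $[0,R)$. Thus $F'\le G$ and $\TV(F,F')\le x$. By monotonicity and \eqref{eq:subadd},
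\[
\rho(G)-\rho(F)\le\rho(F')-\rho(F)\le(\epsilon+x)\,\frac{\omega(\epsilon)}\epsilon .
\]
Letting $\epsilon\to0$ shows that $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon\ge L_\infty(\rho)$. Choose $\eta_0$ so that $\omega(\epsilon)\ge L_\infty(\rho)\epsilon/2$ for all $\epsilon\le\eta_0$.

The hypotheses $K\ge2\beta$ and $\beta\ge4\log(32K)$ imply $K\ge\beta\ge27$. Hence $\eta K\ge\frac4{26}\sqrt{\beta K}\ge4$, and $\omega(1/K)\le L_\infty(\rho)\eta/4$. Theorem~\ref{thm:qlower} now gives $\MR_K\ge L_\infty(\rho)\eta K/8$, which has the stated order because $H-R\ge H/2$.

For CVaR, $J(F,b)=b-\tau^{-1}\int_0^bF(z)\,dz$ for $b\in[0,R]$, so $L_\infty(\rho)\le R/\tau$. The laws $\delta_R$ and $\epsilon\delta_0+(1-\epsilon)\delta_R$ show that $\omega(\epsilon)=R\epsilon/\tau$ for $\epsilon\le\tau$. \qed

\section{Auxiliary Lemmas}

The facts in this section are standard. By convexity of the exponential, a random variable $X\in[0,1]$ satisfies
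\begin{equation}\label{eq:mgf}
\E e^{-X}\le e^{-\E X/2},\qquad\E e^X\le e^{2\E X}.
\end{equation}

\begin{lemma}[MLE concentration; cf.\ \cite{liu}]\label{lem:mle}
For any algorithm, let $\cL_k(\theta)$ be the log-likelihood of the transitions in the first $k$ episodes, and let
\[
\wh\Theta_k=\Big\{\theta:\cL_k(\theta)\ge\max_{\theta'}\cL_k(\theta')-2\iota\Big\}.
\]
Put $Y_i(\theta)=\sum_he_{\theta,h}(s_{i,h},a_{i,h})^2$, and let $\E_i$ condition on the first $i-1$ episodes. With probability at least $1-2|\Theta|e^{-\iota}$, the following holds for all $k$: $\theta^*\in\wh\Theta_k$, and every $\theta\in\wh\Theta_k$ satisfies $\sum_{i\le k}\E_i\min\{1,Y_i(\theta)\}\le10\iota$.
\end{lemma}

\begin{proof}
Any two laws satisfy $\int\sqrt{dP\,dQ}\le\sqrt{1-\TV(P,Q)^2}\le e^{-\TV(P,Q)^2/2}$. Let $X_i=\min\{1,Y_i(\theta)\}$. By this inequality and \eqref{eq:mgf}, the exponentials of
\[
\frac12\Big(\cL_k(\theta)-\cL_k(\theta^*)+\sum_{i\le k}Y_i(\theta)\Big)\qquad\text{and}\qquad\sum_{i\le k}\Big(\frac12\E_iX_i-X_i\Big)
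\]
are nonnegative supermartingales. By Ville's inequality and a union bound, with the stated probability both expressions are at most $\iota$ for all $k$ and $\theta$. The first bound gives $\theta^*\in\wh\Theta_k$, and $\sum_{i\le k}Y_i(\theta)\le4\iota$ for $\theta\in\wh\Theta_k$. The second then gives the claim.
\end{proof}

\begin{lemma}[Augmented simulation lemma \cite{source}]\label{lem:sim}
For every policy $\pi$, $\TV(\mu_\theta^\pi,\mu_{\theta^*}^\pi)\le\sum_h\E^\pi e_{\theta,h}(s_h,a_h)$.
\end{lemma}

\begin{proof}
Couple the two trajectories optimally at each transition. They first separate at step $h$ with probability at most $\E^\pi e_{\theta,h}(s_h,a_h)$.
\end{proof}

\begin{lemma}[Elliptical potential {\cite[Lemma 11]{abbasi}}]\label{lem:ell}
Let $f_1,\dots,f_T\in\R^d$ satisfy $\|f_t\|_2\le1$, and let $\Lambda_t=\lambda I+\sum_{s<t}f_sf_s^\top$ with $\lambda>0$. Then
\[
\sum_{t\le T}\min\{1,\|f_t\|^2_{\Lambda_t^{-1}}\}\le2d\log\Big(1+\frac T{d\lambda}\Big).
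\]
\end{lemma}

When applying this lemma to Definition~\ref{def:rank}, we rescale $f$ and $g$ by reciprocal factors so that $\|f\|_1\le1$ and $\|g\|_\infty\le B$. Then $\|f\|_2\le1$ and $\|g\|_2^2\le dB^2$.

\begin{lemma}[Johnson--Lindenstrauss \cite{jl}]\label{lem:jl}
For any $n\ge2$ points in a Euclidean space, there is a linear map into dimension $\cO(\log n)$ that multiplies each pairwise squared distance by a factor in $[1/2,3/2]$.
\end{lemma}

\end{document}
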